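# One-dimensional self-organizing maps: short ordering sequences and lower bounds on the ordering time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many patterns the self-organizing feature map algorithm needs to order a chain of $N$ neurons on the unit interval, for a constant step width $\epsilon\le 1/2$ and a non-increasing neighborhood function $H$. Erwin, Obermayer and Schulten showed that some finite sequence of patterns produces order when $H$ is strictly decreasing. We prove that if $N\ge6$, the initial weights are distinct and $\Delta=H(1)-H(2)>0$, then $45N\log(N/\Delta)/(\epsilon\Delta)$ patterns suffice, whatever the tail of $H$. For a Gaussian of width $1\le\sigma\le N$ we obtain $O(N\log N/(\epsilon\sigma))$, and this order is optimal when $\epsilon\sigma\ge\log N$. For fixed $\epsilon$ and a fixed positive $H$ with geometric decay, a single sequence of $O(N\log(N/m))$ patterns orders every state with weights in $[m,1]$. Independent uniform patterns can be much slower. If $H$ decays exponentially on a scale $\sigma\ge1$ with $N/\sigma\ge\max(30\log N,1/\epsilon)$, there are initial states from which their mean ordering time is at least of order $(N/\sigma)^3/\epsilon$.

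## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982a, b) assigns a prototype, or *weight*, to each neuron of a network. Every input *pattern* attracts the closest weight, and with it the weights of the neurons nearby in the network. This local rule can turn a disordered assignment into a topographic map. The effect is best understood for a chain of neurons with scalar weights, where a map is ordered if the weights are monotone along the chain.

For this case it is well established that ordering occurs. Cottrell and Fort (1987) proved it for a step neighborhood function, and Erwin et al. (1992a) constructed an ordering sequence of patterns for strictly decreasing neighborhood functions. Later work admitted more general pattern distributions and neighborhoods (Bouton and Pagès 1993; Fort and Pagès 1995; Flanagan 1996, 2001; Sadeghi 1998). These theorems concern a network of fixed size. Simulations show that the time required varies enormously with the neighborhood function (Erwin et al. 1992b). Our aim is to determine how the number of patterns needed grows with the length of the chain, in particular when the neighborhood is much narrower than the chain.

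The paper has five parts. Section 2 fixes the notation. In Sect. 3 we strengthen the ordering theorem of Erwin et al. For distinct initial weights and a fixed step width and neighborhood function, their finite sequence can be replaced by one of length $O(N\log N)$. We give a lower bound which matches our upper bound for Gaussians of width between $\epsilon^{-1}\log N$ and $N$. For positive, geometrically decaying neighborhoods and weights bounded away from zero, we also remove the dependence of the sequence on the initial state. In Sect. 4 we prove a cubic lower bound, in the worst case over initial states, for independent uniform patterns and narrow neighborhoods. Section 5 summarizes the results and states what remains open. The longer proofs are in the appendices.

## 2 The SOFM algorithm

A *state* is a vector $w=(w_1,\dots,w_N)\in[0,1]^N$, $N\ge2$. When a pattern $v\in[0,1]$ is presented, the *winner* is the neuron $r$ which minimizes $|w_r-v|$. Ties are resolved by a fixed priority order of the neurons. The weights are then updated by

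$$w_s\;\mapsto\; w_s+\epsilon H(|s-r|)(v-w_s). \tag{1}$$

We assume throughout that

$$0<\epsilon\le\tfrac12,\qquad 1\ge H(0)\ge H(1)\ge\dots\ge H(N-1)\ge0 .$$

Put $a_k=\epsilon H(k)$ and $\lambda_k=-\log(1-a_k)$, where logarithms are natural. Then

$$\lambda_k\le 2a_k,\qquad \lambda_k-\lambda_{k+1}\ge a_k-a_{k+1}. \tag{2}$$

The rule (1) multiplies $w_s-v$ by a positive factor, so no weight crosses the pattern. The factor is smallest for the winner. Hence, if one pattern is presented $n$ times in a row, the winner does not change and

$$w_s-v\;\mapsto\; e^{-n\lambda_{|s-r|}}(w_s-v). \tag{3}$$

A state is *ordered* if its weights are strictly increasing or strictly decreasing along the chain. For neurons we write $[p,q]=\{p,\dots,q\}$. The next lemma is the local form of the known fact that ordered states remain ordered (Kohonen 1988).

**Lemma 1.** *If the weights are strictly monotone on an interval of neurons containing the winner, they remain so, in the same direction, after the update.*

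*Proof.* By symmetry consider increasing weights and a pair $s,s+1$ with $s\ge r$. Since $r$ wins, $w_{s+1}>v$. If $w_s\le v$, the pattern separates the two weights both before and after the update. Otherwise $0<w_s-v<w_{s+1}-v$, and the factor applied to the first difference is no larger than that applied to the second. ∎

## 3 The length of ordering sequences

### 3.1 Sequences adapted to the initial state

Theorem 1 of Erwin et al. (1992a) asserts that every state is ordered by some finite sequence of patterns, provided that

$$H(1)>H(2)>\dots>H(N-1). \tag{4}$$

Their construction repeats a pattern near a chosen weight until certain differences of weights have changed their relative size. The number of repetitions depends on the state and is not estimated. We know of no near-linear bound in the later literature either. In Appendix A we prove

**Theorem 1.** *Let $b\ge1$ be an integer, let $N\ge4b+2$, and suppose that*

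$$H(k)-H(k+1)\ge\Delta>0\qquad\text{for } b\le k<2b. \tag{5}$$

*Then every state with distinct weights is ordered by a sequence of at most*

$$\frac{45\,N}{\epsilon\, b^2\Delta}\,\log\frac N\Delta \tag{6}$$

*patterns.*

For $b=1$ the hypothesis is just $H(1)>H(2)$. This covers all functions (4), as well as the step function of Cottrell and Fort. The bound depends neither on the initial state nor on the tail of $H$. Larger values of $b$ exploit a wide neighborhood. A counting argument limits what any sequence can achieve.

**Theorem 2.** *Let $W=\sum_{k=0}^{N-1}H(k)$. The states which can be ordered by some sequence of at most*

$$\frac{N\log N}{6\log N+8\epsilon W} \tag{7}$$

*patterns are contained in a set of volume at most $2(2e/\sqrt N)^N$.*

*Proof.* Let $T$ be the integer part of (7). By Lemma 1 it suffices to consider sequences of exactly $T$ patterns. For a given sequence of winners, the final weights have the form $\Pi_sw_s+f_s$. Here $\Pi_s>0$ depends only on the winners, and $f_s$ is a combination of the patterns with non-negative coefficients of sum $1-\Pi_s$. By (2), $\prod_s\Pi_s\ge e^{-4\epsilon WT}$.

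In $f_s$, round every pattern down to a multiple of $1/N$, and call the result $\hat f_s$. Then $z_s=\Pi_sw_s+\hat f_s$ is non-negative and lies at most $1/N$ below the final weight. If the final state is increasing, the numbers $z_s+s/N$ form an increasing sequence between $0$ and $2$. This confines $z$ to a set of volume $2^N/N!\le(2e/N)^N$. The decreasing case is symmetric.

There are at most $(N(N+1))^T\le N^{3T}$ sequences of winners and rounded patterns. The initial states in question therefore lie in a set of volume at most

$$2(2e/N)^N\,N^{3T}e^{4\epsilon WT}\le 2(2e/N)^N N^{N/2}.\qquad∎$$

**Corollary.** *Let $H(k)=\exp(-k^2/\sigma^2)$ with $1\le\sigma\le N$ and $N\ge6$. Every state with distinct weights can be ordered by at most $CN\log N/(\epsilon\sigma)$ patterns, where $C$ is an absolute constant. If $\epsilon\sigma\ge\log N$, all states outside a set of volume $2(2e/\sqrt N)^N$ require more than $N\log N/(22\epsilon\sigma)$ patterns.*

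*Proof.* Take $b=\max(1,\lfloor\sigma/6\rfloor)$, so that $b\ge\sigma/12$ and $N\ge4b+2$. For $b\le k<2b$ we have $k\le\sigma$, and hence

$$H(k)-H(k+1)\ge e^{-1}\big(1-e^{-1/(6\sigma)}\big)\ge\frac1{20\sigma}.$$

Theorem 1 gives the upper bound. Theorem 2 gives the lower bound, since $W\le2\sigma$. ∎

For $1\le\sigma\le\log N$ the quantity (7) is at least $N/14$. Thus, for fixed $\epsilon$, the upper bound is within a factor $O(\log N)$ of the optimum at these widths as well.

### 3.2 One sequence for all initial states

The sequence in Theorem 1, like that of Erwin et al., is chosen with knowledge of the weights. Flanagan (1996) obtained ordering with patterns from two fixed, separated intervals, when every neuron is updated at each step. That mechanism uses the action of the winner on distant neurons, which is extremely weak for a narrow neighborhood. The next theorem shows that a sequence can be both short and independent of the state.

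**Theorem 3.** *Fix $\epsilon$ and a function $H$ on the non-negative integers such that, for some $\rho<1$,*

$$0<H(k+1)\le\rho H(k)\qquad\text{for all }k\ge0. \tag{8}$$

*There is a constant $C=C(\epsilon,H)$ with the following property. For every $N\ge2$ and $0<m\le1/2$, one sequence of at most $CN\log(N/m)$ patterns orders every state in $[m,1]^N$.*

Gaussians and exponentials of any fixed width satisfy (8). Independent uniform initial weights exceed $m=N^{-2}$ with probability at least $1-1/N$, and for this $m$ the length is $O(N\log N)$. The sequence, given in Appendix B, is a rising staircase near $0$ followed by its mirror image near $1$. The first staircase moves the largest weight to an end of the chain, and the second orders the chain from that end.

## 4 The ordering time for random patterns

Let the patterns now be independent and uniform on $[0,1]$, and let $\tau$ be the first time at which the state is ordered. For decreasing neighborhood functions and fixed $N$, $\tau$ is known to have an exponential moment, uniformly in the initial state (see Cottrell et al. 1998, Theorem 1). Do random patterns come close to the speed of the sequences of Sect. 3? For narrow neighborhoods they do not. In Appendix C we prove

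**Theorem 4.** *Suppose that $H(k)\le e^{1-k/\sigma}$ for all $k$, where $\sigma\ge1$ and $N/\sigma\ge\max(30\log N,1/\epsilon)$. Let $M=\lfloor N/2\rfloor$, and let the initial state satisfy*

$$w_1>\dots>w_M>\max_{s>M}w_s, \tag{9}$$

$$w_{\lfloor M/2\rfloor}<N^{-5},\qquad w_N>w_{N-1}+N^{-6}. \tag{10}$$

*Then, for independent uniform patterns and an absolute constant $c>0$,*

$$\Pr\Big\{\tau>\frac c\epsilon\Big(\frac N\sigma\Big)^3\Big\}\ge\frac12 .$$

The Gaussian of width $\sigma$ and the step function of radius $\sigma$ both satisfy the bound on $H$. Conditions (9) and (10) define a non-empty open set of states, including some in which only the last two weights are out of order.

The exponent three is the one suggested by the heuristic picture of a kink diffusing along the chain (cf. Geszti 1990; Hertz et al. 1991). Our proof uses a different obstruction: neurons crowded near $0$ are drawn into the rest of the interval only slowly.

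## 5 Summary and discussion

We have given a quantitative form of the ordering theorem of Erwin et al. (1992a). For distinct initial weights, a fixed step width and a fixed non-increasing neighborhood function with $H(1)>H(2)$, $O(N\log N)$ patterns suffice. For Gaussians with $\epsilon^{-1}\log N\le\sigma\le N$, the shortest ordering sequence has length of exact order $N\log N/(\epsilon\sigma)$, both for the worst state with distinct weights and for typical states.

For a Gaussian of fixed width and a fixed step width, Theorems 3 and 4 separate two modes of training. One prescribed sequence of $O(N\log N)$ patterns orders all states in $[N^{-7},1]^N$. From some of the same states, independent uniform patterns need a mean time at least of order $N^3$.

Two questions remain open. For neighborhoods of bounded width, our upper and lower bounds on the shortest sequence differ by a factor $\log N$. Also, Theorem 4 is a lower bound for particular initial states. We have not shown that it holds for typical states, nor that random patterns order a chain with a narrow neighborhood in polynomial time.

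## Appendix A: proof of Theorem 1

The elementary operation, repeated presentation of a pattern near one weight, is taken from Erwin et al. (1992a, Lemma 2). We arrange these operations in sweeps along the chain and control the relative errors.

**Definition 1.** The *pull* at $r$ is the linear map $w_s\mapsto w_s+a_{|s-r|}(w_r-w_s)$ on $\mathbb R^N$.

Pulls do not increase the maximum norm. They preserve weak monotonicity, and Lemma 1 applies to them with $r$ as the winner.

**Lemma 2.** *If $T$ pulls order a state with distinct weights, then so does some sequence of $T$ patterns.*

*Proof.* Replace a pull at $r$ by a pattern $v\in[0,1]$ within $\zeta$ of the current weight $w_r$, so close that $r$ is the only nearest neuron. After the update, the difference of any two weights is either a non-zero constant or a non-constant affine function of $v$. Avoiding finitely many values of $v$ therefore keeps the weights distinct. The final state differs from the result of the pulls by at most $T\zeta$ in each coordinate, so it is ordered for small $\zeta$. ∎

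Pulls commute with invertible affine maps of the weight axis, and the problem is symmetric under reversal of the chain. We may therefore rescale, negate or reverse the state at any time. Put

$$\theta=(\Delta/N)^8,\qquad n=\Big\lceil\frac{\log(1/\theta)}{\epsilon b\Delta}\Big\rceil,\qquad q_k=e^{-n\lambda_k}.$$

A *block* with center $r$ consists of $n$ pulls at $r$. It multiplies $w_s-w_r$ by $q_{|s-r|}$. The $q_k$ are non-decreasing, and (2) and (5) give

$$q_b\le\theta q_{2b},\qquad q_{k+1}\ge e^{1/N}q_k\quad(b\le k<2b). \tag{11}$$

**Proposition 1.** *At most $N/b+3$ blocks bring any non-constant state, up to rescaling, within $N\theta$ in the maximum norm of a weakly monotone vector $u$ with $|u_N-u_1|\ge1/3$.*

*Proof.* Rescale so that $\max w-\min w=1$. Let $I_-$ and $I_+$ be the sets of neurons with $s\le(N+1)/2$ and $s\ge(N+1)/2$. Either some $r\in I_-$ has $|w_r-w_N|\ge1/3$, or some $r\in I_+$ has $|w_r-w_1|\ge1/3$, since otherwise any two weights would differ by less than $1$. By reversal assume the former, and put $c_-=w_r$, $c_+=w_N$.

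Apply one block at each neuron of $I_-$ congruent to $r$ modulo $b$. Begin at $r$, and take each further center at distance $b$ from an earlier one. For a center $r'\in I_-$, no neuron is farther away than $N$, and $N-r'\ge2b$. After the block, dilate the weights about $w_{r'}$ by $1/q_{N-r'}$. The combined operation multiplies $w_s-w_{r'}$ by

$$q_{|s-r'|}/q_{N-r'}.$$

This factor lies in $(0,1]$, equals $1$ for $s=N$, and is at most $\theta$ for $|s-r'|\le b$. Thus the range of the weights stays at most $1$, and $w_N$ stays equal to $c_+$.

After $i$ blocks, every neuron within distance $b$ of a used center has its weight within $i\theta$ of $c_-$. Indeed, the next center is such a neuron, all weights move toward its weight, and those of its $b$ neighbors on either side end within $\theta$ of it. At the end all weights in $I_-$ are within $N\theta$ of $c_-$.

Now treat $I_+$ in the same way, beginning at $N$ and dilating so that $w_1$ is unchanged. The weights of the centers, when used, and all final weights in $I_+$ are within $N\theta$ of $c_+$. For $s\notin I_+$ let $Q_s$ be the product of the factors applied to $s$ in this second round. Then $Q_1=1$ and $Q_s$ is non-increasing in $s$. The final weight of $s$ is $Q_s$ times its previous weight plus $1-Q_s$ times an average of center weights. So we may take $u_s=Q_sc_-+(1-Q_s)c_+$ for $s\notin I_+$, and $u_s=c_+$ on $I_+$.

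Each round uses at most $(N+1)/(2b)+1$ blocks. ∎

**Proposition 2.** *After $2\lceil1/\epsilon\rceil$ further pulls, and up to negation and reversal, the state is within $N\theta$ of a non-decreasing vector $u$ such that, for some $p$ with $1\le p\le N-b-1$,*

$$u_{s+1}-u_s\ge\xi:=\frac{\Delta^2}{192N}\qquad(p\le s\le p+b).$$

*Proof.* We may assume that the vector $u$ of Proposition 1 is non-decreasing and that $u_{j+1}-u_j\ge1/(3N)$ for some $j\le N/2$. Then $j+2b+1\le N$. We apply the same pulls to $w$ and $u$, which does not increase their distance.

Let $n_0=\lceil1/\epsilon\rceil$ and $g_k=e^{-n_0\lambda_k}$. Then $g_k\ge(1-\epsilon)^{1+1/\epsilon}\ge1/8$, and $g_{k+1}-g_k\ge\Delta/8$ for $b\le k<2b$. After $n_0$ pulls at $r$, the gap $u_{s+1}-u_s$ with $k=s-r\ge0$ becomes

$$g_{k+1}(u_{s+1}-u_s)+(g_{k+1}-g_k)(u_s-u_r).$$

Take first $r=j$. The gaps with $j+b\le s<j+2b$ become at least $\Delta/(24N)$. Take next $r=j+1$. These gaps retain at least one eighth of their size, and the gap at $s=j+2b$ becomes at least $(\Delta/8)\cdot\Delta/(24N)$. Put $p=j+b$. ∎

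**Definition 2.** For $0\le\eta<1$, a state is *$\eta$-rising from $r$* if $w_{r+1}>w_r$ and

$$w_{s+1}-w_r\ge(1-\eta)(w_s-w_r)\qquad(r<s<N).$$

Such a state has $w_s>w_r$ for all $s>r$. We use two further properties.

(a) A pull at $r$ preserves the condition, because its factors do not decrease with distance.

(b) If the weights also increase strictly on $[r',r]$, the state is $\eta$-rising from $r'$. This follows on writing the condition as $w_{s+1}-w_s\ge-\eta(w_s-w_r)$.

**Lemma 3.** *Suppose that the weights increase strictly on $[r,r+b]$ and the state is $1/(4N)$-rising from $r$. Then at most $N/b$ blocks, with centers $r,r+b,r+2b,\dots$, make the weights strictly increasing on $[r,N]$. When a center $r'$ is used, the weights already increase strictly on $[r,r']$.*

*Proof.* Suppose that the weights increase strictly on $[r,r'+b]$ and the state is $\eta$-rising from $r'$, with $\eta\le1/(2N)$. Let $x_s$ and $x'_s$ be the values of $w_s-w_{r'}$ before and after the block at $r'$. Lemma 1 preserves the existing order. For $b\le s-r'<2b$ and $s<N$, (11) gives

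$$x'_{s+1}/x'_s\ge e^{1/N}(1-\eta)>1 .$$

The order thus extends to $\min(r'+2b,N)$. If this is $N$, we stop.

Otherwise let $s\ge r'+2b$. We have $x_s\ge(1-\eta)^Nx_{r'+b}\ge x_{r'+b}/2$, and so $x'_{r'+b}\le2\theta x'_s$ by (11). For $s<N$ it follows that

$$x'_{s+1}-x'_s\ge-\eta x'_s\ge-\frac{\eta}{1-2\theta}\,(x'_s-x'_{r'+b}).$$

The new state is therefore $\eta/(1-2\theta)$-rising from $r'+b$. Since $(1-2\theta)^{-N}\le2$, the parameter never exceeds $1/(2N)$, and the step can be iterated. ∎

*Proof of Theorem 1.* Start from the state given by Proposition 2, and put $r=p+b$. Since $N\ge6$ and $\Delta\le1$,

$$4N\theta/\xi\le768/N^6\le1/(4N).$$

Hence the weights increase strictly on $[p,r+1]$. Moreover $w_s-w_r\ge\xi/2$ for $s>r$, $w_r-w_s\ge\xi/2$ for $s<r$, and every gap is at least $-2N\theta$. So the state is $1/(4N)$-rising from $r$, and its mirror image $(-w_{N+1-s})_s$ is $1/(4N)$-rising from $N+1-r$.

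Apply Lemma 3 to the mirror image. Blocks at $r,r-b,\dots$ make the weights strictly increasing on $[1,r]$. By (a) and (b), the state remains $1/(4N)$-rising from the current center throughout, and at the end it is $1/(4N)$-rising from $1$. A second application of Lemma 3, starting at neuron $1$, orders the chain.

We have used at most $3N/b+3$ blocks and $2n_0\le2n$ other pulls. As $N/b>4$ and $b\Delta\le1$, the total is at most $5nN/b$, with $n\le9\log(N/\Delta)/(\epsilon b\Delta)$. Lemma 2 now gives (6). ∎

## Appendix B: proof of Theorem 3

By (8) and the convexity of $-\log(1-x)$, we have $\lambda_{k+1}\le\rho\lambda_k$. Choose $K\ge1$ with $\sum_{k>K}\lambda_k\le\lambda_1/12$, and put $\beta=\lambda_{K+1}/\lambda_1\in(0,1/12]$. Define

$$D=A\log\frac Nm,\qquad n=\Big\lceil\frac{2D}{\lambda_1}\Big\rceil,\qquad \gamma=\frac{\beta D}{8N},\qquad J=\Big\lfloor\frac{(1-\beta/2)D}{\gamma}\Big\rfloor ,$$

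$$v_i=e^{-D+i\gamma}\quad(0\le i\le J),\qquad v_{-1}=0,\qquad v_*=e^{-\beta D/2}.$$

Thus $J\le8N/\beta$ and $v_i\le v_*$. We take $A=A(\epsilon,H)\ge4$ so large that, for all $N\ge2$ and $m\le1/2$,

$$(J+1)(2v_*)^{1-\rho}<m/2,\qquad \gamma>e^{-D},\qquad n\le3D/\lambda_1. \tag{12}$$

In particular $v_*<m/4$. The sequence consists of $v_0,\dots,v_J$ followed by $1-v_0,\dots,1-v_J$, with each value presented $n$ times. Its length $2(J+1)n$ is at most $CN\log(N/m)$.

We analyze the first half. *Stage $i$* is the $n$-fold presentation of $v_i$. Let $w^i$ be the state at its beginning and $r_i$ its winner. Let $\Pi_s^i$ be the product of the factors (3) applied to $s$ in the earlier stages. With $\delta_l=v_l-v_{l-1}$, induction gives

$$w_s^i-v_{i-1}=\Pi^i_s\Big(w_s^0-\sum_{l=0}^{i-1}\delta_l/\Pi^l_s\Big). \tag{13}$$

The sets $S_i=\{s:w^i_s\le v_i\}$ increase with $i$, and $S_0$ is empty. Since $e^{-n\lambda_1}\le e^{-2D}<\delta_{i+1}$,

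$$r_i\text{ and its adjacent neurons belong to }S_{i+1}\qquad(i<J). \tag{14}$$

So at each stage $i\ge1$ some weight lies between $0$ and $v_i$. Consequently

$$w^i_{r_i}\le2v_*\qquad(i\ge1). \tag{15}$$

**Definition 3.** Neuron $s$ is *fresh* at stage $i$ if $w_s^i>v_{i-1}$. For $i\ge1$ this means $s\notin S_{i-1}$. Neuron $s'$ lies *beyond* $s$ if $r_0\le s<s'$ or $s'<s\le r_0$.

**Lemma 4.** *Let $1\le i\le J$. If $s$ is fresh at stage $i$ and $s'$ lies beyond $s$, then $w^i_{s'}>\min(w^i_s,2v_*)$.*

*Proof.* We use induction on $i$. First, no earlier winner $r_l$ lies beyond $s$. This is clear for $l=0$. For $1\le l<i$ we have $w^l_s>v_l$. If $r_l$ were beyond $s$, the induction hypothesis and (15) would give $v_l<w^l_s<w^l_{r_l}$, which is impossible for a winner.

Every earlier winner is therefore farther from $s'$ than from $s$, and so $\Pi^l_{s'}\ge(\Pi^l_s)^\rho$ for $l\le i$. Since $s$ is fresh, (13) gives $\delta_l<\Pi^l_s$ for $l<i$. By (12),

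$$\sum_{l<i}\delta_l/\Pi^l_{s'}\le\sum_{l<i}\delta_l^{1-\rho}\le m/2 .$$

Write $X=w^i_s-v_{i-1}$ and $X'=w^i_{s'}-v_{i-1}$. Then (13) yields $0<X\le\Pi^i_s$ and

$$X'\ge\tfrac m2\,\Pi^i_{s'}\ge\tfrac m2\,X^\rho>0 .$$

If the assertion failed, we would have $X'\le X$ and $X'\le2v_*$. This would give $m/2\le(X')^{1-\rho}\le(2v_*)^{1-\rho}$, contrary to (12). ∎

It follows that, for $i\ge1$, $S_i$ is an interval containing $r_0$.

**Proposition 3.** *$S_J=[1,N]$. After stage $J$ all weights are at most $v_*$, and the largest is attained only at ends of the chain.*

*Proof.* Call stage $i\ge1$ *active* if $S_i\ne S_{i-1}$. Stage $1$ is active by (14). At an active stage some weight lies in $(v_{i-1},v_i]$, so the winner is fresh. Suppose an adjacent neuron $s'$ lies beyond it. Lemma 4 and (15) give $w^i_{s'}>w^i_{r_i}$, and hence $w^i_{s'}>v_i$. By (14), stage $i+1$ is then active, provided $i<J$. Thus a run of consecutive active stages has length at most $N$, and it can stop before $J$ only at a stage whose winner is a fresh end of the chain.

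Let $j\le N$ be the last stage of the first run. By (14), $S_j=S_{j+1}$ contains an end. By symmetry suppose $S_j=[1,p]$, and consider the case $p<N$.

The winners $r_0,\dots,r_{j-1}$ lie in $[1,p]$ and were fresh when they won. By (14), no neuron occurs among them more than twice. Those at distance greater than $K$ from $p$ therefore contribute at most $2n\sum_{k>K}\lambda_k\le D/2$ to $-\log\Pi^j_p$. On the other hand,

$$m\,\Pi^j_p\le w^j_p\le v_j\le e^{-7D/8},\qquad m\ge e^{-D/4},$$

so $-\log\Pi_p^j\ge5D/8$. Some winner was thus within distance $K$ of $p$. Hence $\Pi^j_{p+1}\le e^{-n\lambda_{K+1}}\le e^{-2\beta D}$, and (13) gives

$$w^j_{p+1}\le e^{-7D/8}+e^{-2\beta D}\le e^{-\beta D}.$$

This weight decreases as long as it exceeds the pattern. A second run therefore starts no later than the first stage with $v_i\ge e^{-\beta D}$, after which at least $4N-2$ stages remain. This run stops before $J$ at a fresh end, which must be $N$. So $S_J=[1,N]$ in every case.

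Consider the first stage with $S_i=[1,N]$. A neuron of largest weight is fresh, and by Lemma 4 no neuron lies beyond it. It is therefore an end. From then on no weight exceeds the pattern, so a neuron of largest weight wins, and the set of such neurons can only shrink. ∎

**Proposition 4.** *If $r_0$ is an end of the chain, the state after stage $J$ is ordered.*

*Proof.* Let $r_0=1$. We show by induction that after stage $i$ the weights increase strictly on $S_i$. For $i=0$ the set is empty. For $i\ge1$ put $k=\max(S_i\cup\{r_i\})$, so that $w^i_k\le2v_*$. For every fresh $s<k$, Lemma 4 gives first $w^i_s<w^i_k\le2v_*$ and then $w^i_s<w^i_{s+1}$. The fresh weights exceed all weights in the initial segment $S_{i-1}$, which is ordered by induction. So $w^i$ increases strictly on $[1,k]$, and Lemma 1 preserves this during the stage. Finally, $S_J=[1,N]$. ∎

*Proof of Theorem 3.* After the first half of the sequence, replace all weights and patterns $x$ by $1-x$. By Proposition 3 the new weights lie in $[m,1]$, and the smallest is attained only at ends. The second half of the sequence becomes a copy of the first, and its first winner is an end. Proposition 4 applies. ∎

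## Appendix C: proof of Theorem 4

We use a weighted sum of squares, in the spirit of the energy methods for finite speed of propagation in degenerate diffusion equations (Antontsev et al. 2002). Below, $C$ denotes absolute constants which may change from line to line. The hypotheses imply $1\le\sigma\le M/4$. We set $a_k=0$ for $k\ge N$.

Call a pattern *low* if it does not exceed the current weight $w_M$. Until a low pattern occurs, the winner lies in $[1,M]$ and (9) persists. For the first $M$ weights this follows from Lemma 1. For $s>M$, the distance $v-w_M$ is smaller than $v-w_s$ and is multiplied by a factor which is no larger.

For a state satisfying (9) and $v>w_M$, let $r(v)$ be the winner and $i(v)$ the number of weights greater than $v$. Then $r(v)\in\{i(v),i(v)+1\}$. Let $\bar w(z)$ be the piecewise linear interpolation of $w_1,\dots,w_M$, extended by constants for $z\le1$ and $z\ge M$.

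**Lemma 5.** *For every non-negative, non-decreasing sequence $\psi_i$,*

$$\int_{w_M}^{w_1}\psi_{i(v)}\sum_{k\in\mathbb Z}a_{|k|}\big[v^2-\bar w(r(v)+k)^2\big]\,dv\le0 .$$

*Proof.* For $w_M<v<w_1$ define $z(v)$ by $\bar w(z(v))=v$. On $(w_{i+1},w_i)$ the winner is $i$ on one half and $i+1$ on the other. By convexity of the square,

$$\int_{w_{i+1}}^{w_i}\bar w(r(v)+k)^2\,dv\ge\int_{w_{i+1}}^{w_i}\bar w(z(v)+k)^2\,dv .$$

The integral in the lemma is therefore at most $\sum_ka_{|k|}G_k$, where

$$G_k=\int_{w_M}^{w_1}\psi_{i(v)}\big[v^2-\bar w(z(v)+k)^2\big]\,dv .$$

Clearly $G_0=0$. For $k>0$ let $P_k$ be the set of pairs $(v,u)$ in $(w_M,w_1)^2$ with $0<z(u)-z(v)<k$. Writing each difference of squares as an integral, we find

$$G_k=\iint_{P_k}2u\,\psi_{i(v)}\,du\,dv,\qquad G_{-k}=-\iint_{P_k}2v\,\psi_{i(u)}\,du\,dv .$$

On $P_k$ we have $u<v$ and $i(v)\le i(u)$. Hence $G_k+G_{-k}\le0$. ∎

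For $0\le s\le M$ put

$$x_s=\sigma+M-s,\qquad y_s=\sigma+s,\qquad \psi_s=M^5y_s^3/x_s^9,$$

and define $Z=\sum_{s=1}^M\psi_sw_s^2$. In the initial state, the terms with $s\le M/2$ contribute at most $2^8$. By (10) the others contribute at most $8M^9N^{-10}<1$. Thus $Z\le257$ initially.

**Proposition 5.** *Suppose that (9) holds and $Z\le2^{12}$. Let $Z'(v)$ be the value of $Z$ after presentation of $v$. Then*

$$w_s\le C(x_s/M)^4\qquad(1\le s\le M), \tag{16}$$

$$\int_{w_M}^1\big[Z'(v)-Z\big]\,dv\le C\epsilon(\sigma/M)^3. \tag{17}$$

*Proof.* For $s\le M/2$, (16) is trivial. For $s>M/2$ there are at least $x_s/4$ integers $s'$ with $s-x_s/4\le s'\le s$. Each has $s'\ge M/4$, $x_{s'}\le2x_s$ and $w_{s'}\ge w_s$. Hence $Z\ge C^{-1}(M/x_s)^8w_s^2$, which proves (16).

Fix $v>w_M$, and write $i=i(v)$, $r=r(v)$ and $a=a_{|s-r|}\le1/2$. The update changes $w_s^2$ by

$$a(v^2-w_s^2)-a(1-a)(v-w_s)^2 .$$

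We multiply by $\psi_s$, split the coefficient of the first term as $\psi_i+(\psi_s-\psi_i)$, and use

$$(\psi_s-\psi_i)(v^2-w_s^2)-\tfrac12\psi_s(v-w_s)^2\le\frac{(\psi_s-\psi_i)^2(v+w_s)^2}{2\psi_s}.$$

This gives $Z'(v)-Z\le E_1(v)+E_2(v)$, where

$$E_1=\psi_i\sum_{s=1}^Ma_{|s-r|}(v^2-w_s^2),\qquad E_2=\sum_{s=1}^Ma_{|s-r|}\frac{(\psi_s-\psi_i)^2(v+w_s)^2}{2\psi_s}.$$

Put $Q=1+|s-i|/\sigma$. Between $i$ and $s$, the quantities $x$ and $y$ change by factors of at most $Q$, and so $\psi$ changes by a factor of at most $Q^{12}$.

To estimate $E_1$ for $v<w_1$, compare it with the integrand of Lemma 5. The terms with $s>M$, which $E_1$ omits, are non-negative. The omitted terms with $s\le0$ have total absolute value at most

$$\psi_i\sum_{k\ge i}a_k\le C\epsilon\sigma\,\psi_0(1+i/\sigma)^{12}e^{-i/\sigma}\le C\epsilon(\sigma/M)^4,$$

since $\psi_0\le\sigma^3/M^4$. For $v>w_1$ we have $i=0$ and $r=1$, and the same expression bounds $E_1$ itself. Lemma 5 therefore gives $\int_{w_M}^1E_1\,dv\le C\epsilon(\sigma/M)^4$.

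To estimate $E_2$, regard $\psi$ as a function of a real variable. Its derivative is $\psi(3/y+9/x)\le CM\psi/(xy)$, so

$$|\psi_s-\psi_i|\le C\sigma Q^{15}M\psi_i/(x_iy_i).$$

By (16), $v\le C(x_i/M)^4$; this also holds for $i=0$, since $x_0\ge M$. Hence $v+w_s\le CQ^4(x_i/M)^4$, and

$$\frac{(\psi_s-\psi_i)^2(v+w_s)^2}{\psi_s}\le C\sigma^2Q^{50}\,\frac{M^2\psi_i}{x_i^2y_i^2}\Big(\frac{x_i}M\Big)^8=C\sigma^2Q^{50}\frac{y_i}{Mx_i^3}.$$

Now $y_i\le2M$ and $a_{|s-r|}\le\epsilon e^{2-|s-i|/\sigma}$, so $\sum_sa_{|s-r|}Q^{50}\le C\epsilon\sigma$. Using $v\le C(x_i/M)^4$ once more, we obtain

$$E_2(v)\le C\epsilon\sigma^3/x_i^3\le C\epsilon(\sigma/M)^3\,v^{-3/4}.$$

Since $v^{-3/4}$ is integrable on $(0,1)$, (17) follows. ∎

*Proof of Theorem 4.* Let $t=\lfloor c(N/\sigma)^3/\epsilon\rfloor$ with $0<c\le1$. Stop the process as soon as $Z$ exceeds $2^{12}$ or a low pattern is drawn. In the latter case do not perform the update.

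By (17), the stopped value of $Z$ at time $t$ has expectation at most $257+C\epsilon t(\sigma/M)^3\le257+Cc$. By Markov's inequality, the probability of stopping for the first reason by time $t$ is at most $(257+Cc)/2^{12}$. By (16) with $s=M$, the probability of stopping for the second reason by time $t$ is at most $Ct(\sigma/M)^4$. This is at most $Cc$, because $\sigma/N\le\epsilon$. For a sufficiently small absolute $c$, the process is therefore not stopped by time $t$ with probability at least $1/2$.

On that event $w_1>w_2$ throughout, and all winners lie in $[1,M]$. In each step $w_{N-1}$ and $w_N$ then move by at most $e^{2-N/(2\sigma)}\le e^2N^{-15}$. As $t\le N^4$, each moves by less than $N^{-6}/2$ in total. By (10), $w_{N-1}<w_N$ throughout, so no state up to time $t$ is ordered. ∎
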